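# Hiding Gradient Scale in Decentralized Optimization at Every Accuracy: An Arithmetic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized method can mask an agent's gradient by making a rescaled gradient produce the same messages. This paper asks which scale factors can stay masked as the error tolerance δ tends to zero, when an eavesdropper reads every message and the agents share no secret. For scalar quadratic objectives whose curvatures range over arbitrary finite sets, we determine exactly when the Kullback–Leibler privacy loss can be bounded independently of δ. The answer is arithmetic. If each of $m$ agents has curvature $1$ or $c$, a bound exists if and only if $m/(c-1)$ is an algebraic number but not an algebraic integer. Thus a factor 2 can never be hidden in this sense, nor can a transcendental factor, while a factor 3 can be hidden exactly when $m$ is odd. When a bound exists, it is achieved by an algorithm that sends one digit per agent in each of $O(\log(1/\delta))$ rounds, least significant digit first. The impossibility result covers all randomized interactive digital protocols.

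## I. Introduction

In decentralized optimization [2], $m$ agents exchange messages in order to solve

$$\min_\theta\ \frac1m\sum_{i=1}^m f_i(\theta),\tag{1}$$

where only agent $i$ knows $f_i$. The messages can disclose the $f_i$, and several remedies have been studied. Encryption [3] assumes a computationally bounded adversary. Correlated masking [4], [5] needs links that the adversary cannot read. Differential privacy needs neither, but its privacy budget generally grows with the accuracy [6], [7]. The finite budget in [8] concerns objectives whose gradients agree near the solution, so it does not protect curvature there.

Wang and Nedić [1] proposed another defense against an adversary who reads everything. In their algorithms a gradient enters a message only through its product with a private stepsize. The gradient can therefore be multiplied by any factor $e^\zeta$ without changing the message. Their guarantee allows such changes in finitely many iterations. If the objective itself is changed, however, its gradient changes throughout the run, and the run gets longer as the tolerance shrinks.

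This suggests a question: **which scale factors can remain hidden at every accuracy?** The gradient at the solution $\theta^*$ must stay fixed, since an agent that changes it moves the solution. We therefore rescale $f_i'(\theta)-f_i'(\theta^*)$, which for a quadratic means changing its curvature. One might expect each further digit of accuracy to cost some privacy, and factors near 1 to be the easiest to hide. Both expectations are wrong.

The closest general theory is the characterization of privately computable functions on finite domains by Kushilevitz [9], together with its statistical version [10]. It concerns zero or vanishing loss, whereas we allow an arbitrary constant loss on a continuum of inputs. Our Lemma 4 is a form of the stopping argument of [10], written with the Hellinger distance as in [11]. Our algorithm combines Dixon's $p$-adic lifting [12] with the exponential mechanism [13]. The treatment of transcendental factors uses a theorem of Konyagin and Łaba [15]. A similar sensitivity to arithmetic is known for interference channels [14].

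The contributions are as follows. 1) We give a necessary and sufficient condition for privacy loss that is bounded independently of the accuracy, for any number of agents and any finite sets of scalar curvatures. 2) Under this condition we give an algorithm that needs no keys, no private links and only $O(\log(1/\delta))$ bits. To our knowledge, it is the first to protect every agent's curvature over public links with a loss independent of δ. It also applies to suitable integer Hessians in any dimension. 3) When the condition fails, we prove that the loss of every family of protocols is unbounded.

Sec. II formulates the problem and states the criterion. Sec. III proves sufficiency and Sec. IV proves necessity. Sec. V gives examples, and Sec. VI concludes. Appendix A states the cited results, and Appendix B proves two lemmas.

**Notations:** $D(P\|Q)$ is the Kullback–Leibler divergence, $J(P,Q)=D(P\|Q)+D(Q\|P)$, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The Lebesgue measure of $E$ is $|E|$, and its cardinality is $\#E$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$. Constants denoted by $C$ may change from line to line and never depend on δ.

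## II. Problem Formulation

**Assumption 1.** There are $m\ge2$ agents on a connected graph, and $f_i(\theta)=\frac12a_i\theta^2-b_i\theta$ for $\theta\in\mathbb R$. The private input of agent $i$ is $w_i=(a_i,b_i)\in A_i\times\mathbb R$. Each $A_i\subset(0,\infty)$ is a public finite set with at least two elements.

A *protocol* is a finite binary tree. Each internal node names an agent, who sends a bit that is a Borel function of the node, its input and its private coins. The coins of different agents are independent. The leaf reached is the *transcript* $T$. Each agent then estimates $\theta^*=\sum b_i/\sum a_i$ from $T$, its input and its coins. The graph plays no further role, since relaying a bit tells an eavesdropper nothing new.

The probability that an instance $w$ reaches a node $t$ factors as

$$P_w(t)=\prod_{i=1}^m\alpha_i(t,w_i).\tag{2}$$

Consequently, the law of the next bit at $t$ depends only on the speaker's input. We take that bit to be fair where the speaker's factor vanishes.

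**Definition 1.** Two instances are *equivalent* if they have the same $\theta^*$ and the same $f_i'(\theta^*)$ for every $i$. The *privacy loss* of a protocol is the supremum of $D(P_w\|P_{w'})$ over all equivalent $w,w'$. A protocol is *δ-accurate* if, whenever all $|b_i|\le1$, all estimates are within δ of $\theta^*$ with probability at least $2/3$. Let $\mathcal L(\delta)$ be the infimum of the privacy loss over δ-accurate protocols.

This is Kullback–Leibler differential privacy [16]. As usual, privacy is required on all inputs and accuracy on a bounded range. If the loss is at most $L$, the two error probabilities of any test between equivalent instances sum to at least $e^{-L}/2$.

One always has $\mathcal L(\delta)=O(\log(1/\delta))$. Each agent can clip and quantize its input, encode it for a binary symmetric channel, and flip each bit with probability $1/3$. The question is whether $\mathcal L$ is bounded.

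Fix any reference curvatures $a_i^0\in A_i$, and put $s=\sum a_i^0$. Define

$$\beta_i=a_i^0\theta^*-f_i'(\theta^*),\qquad r_i=\frac{a_i-a_i^0}{s+a_i-a_i^0},\qquad y_i=(1-r_i)b_i .$$

Then $\theta^*=\sum\beta_i/s$, and two instances are equivalent exactly when they have the same β. From $b_i=\beta_i+(a_i-a_i^0)\theta^*$ we obtain

$$\beta_i+r_i\sigma_i=y_i,\qquad\text{where }\sigma_i=\sum_{j\ne i}\beta_j .\tag{3}$$

We regard $(r_i,y_i)$ as the input of agent $i$ and write (3) as $M\beta=y$. Agent $i$ knows row $i$ of this system. The matrix $M$ is invertible, because for fixed curvatures every $y$ occurs.

Let $R_i$ be the set of nonzero values of $r_i$, and let

$$\Gamma=\{rr':\ r\in R_i,\ r'\in R_j,\ i\ne j\}.$$

**Theorem 1.** *Under Assumption 1, $\mathcal L(\delta)$ stays bounded as $\delta\to0$ if and only if both of the following hold:*

- *(C1) every element of Γ is algebraic;*
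- *(C2) the number 1 is not an integer linear combination of nonempty products of elements of Γ, with repeated factors allowed.*

## III. An Algorithm with Privacy Loss Independent of the Accuracy

Assume (C1) and (C2). We first find a prime modulo which (3) is triangular.

**Lemma 1.** *After renumbering the agents and dividing $\beta_m$ and $y_m$ by a public constant, the following holds. There are a number field $\mathbb F\subset\mathbb R$ and a finite place $\mathfrak p$ of $\mathbb F$ such that every possible $M$ has entries in $\mathbb F$ and*

$$M_{ii}=1,\qquad |M_{ij}|_{\mathfrak p}\le1\ \ (j<i),\qquad |M_{ij}|_{\mathfrak p}<1\ \ (j>i).\tag{4}$$

*Proof.* If $m\ge3$, the identity $r^2=(rr')(rr'')/(r'r'')$, applied to three different agents, shows that every $r\in R_i$ is algebraic. Let $\mathbb F$ be generated by these numbers. If $m=2$, let $\mathbb F=\mathbb Q(\Gamma)$.

By (C2), Γ generates a proper nonzero ideal of $\mathbb Z[\Gamma]$. Fact A1 gives a finite place with $|\kappa|_{\mathfrak p}<1$ for all $\kappa\in\Gamma$.

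Suppose $m\ge3$. If all $|r|_{\mathfrak p}<1$, then (4) already holds. Otherwise let $\bar r$ maximize $|r|_{\mathfrak p}$, and renumber so that $\bar r\in R_m$. Divide $\beta_m$ and $y_m$ by $\bar r$. The off-diagonal entries of row $m$ become $r_m/\bar r$. Those of row $i<m$ are $r_i$ and $r_i\bar r$, and $|r_i|_{\mathfrak p}\le|r_i\bar r|_{\mathfrak p}<1$.

If $m=2$, fix $r'\in R_1$ and let $\bar r\in R_2$ maximize $|r'\bar r|_{\mathfrak p}$. The same division gives $M_{12}=r_1\bar r$ and $M_{21}=(r'r_2)/(r'\bar r)$, which satisfy (4). ∎

By (4), $\det M\equiv1 \pmod{\mathfrak p}$, so $M^{-1}$ is also integral at $\mathfrak p$. Choose a finite set Σ of places, containing the infinite places but not $\mathfrak p$, outside which all entries of all $M^{\pm1}$ are integral. Let $\mathcal O$ be the ring of Σ-integers. **Every possible $M$ then permutes $\mathcal O^m$.** We also write $\mathfrak p$ for the corresponding prime ideal of $\mathcal O$.

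On $\mathbb F_\Sigma=\prod_{v\in\Sigma}\mathbb F_v$, put $\|x\|=\sum_v|x_v|_v$, where each $|\cdot|_v$ extends a standard absolute value of $\mathbb Q$. For vectors, sum this over the coordinates. For real $y$, let $\iota(y)\in\mathbb F_\Sigma$ equal $y$ at the place given by $\mathbb F\subset\mathbb R$, and $0$ at the other places. The map ι is $\mathbb F$-linear.

By Fact A2, $\mathcal O$ is discrete and cocompact in $\mathbb F_\Sigma$. The Haar measure of a ball grows polynomially in its radius. Hence every ball of radius ρ contains at most $C(1+\rho)^C$ points of $\mathcal O$, and every ball of some fixed radius contains at least one. It follows that, uniformly in $y\in\mathbb R$,

$$\frac1C\le Z(y):=\sum_{\xi\in\mathcal O}e^{-\|\xi-\iota(y)\|}\le C,\qquad \sum_{\xi\in\mathcal O}\|\xi-\iota(y)\|\,\frac{e^{-\|\xi-\iota(y)\|}}{Z(y)}\le C.\tag{5}$$

Let $B$ bound all $|\beta_i|$ over the instances with all $|b_j|\le1$.

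---

**PDL: Private digit lifting**

Public parameters: $\mathcal O$, $\mathfrak p$, a gain $\Lambda\ge1$, and a number of rounds $n$.

Private parameters of agent $i$: row $i$ of $M$, and $y_i$.

1. Agent $i$ draws $\xi_i\in\mathcal O$ with probability $e^{-\|\xi_i-\iota(\Lambda y_i)\|}/Z(\Lambda y_i)$. Set $x_i^0=0$.
2. For $k=1,\dots,n$, the agents speak in the order $i=1,\dots,m$. Agent $i$ announces the residue class
$$x_i^k=\xi_i-\sum_{j<i}M_{ij}x_j^k-\sum_{j>i}M_{ij}x_j^{k-1}\pmod{\mathfrak p^k}.\tag{6}$$
3. For each $i$, everyone finds the element $\hat x_i\in\mathcal O$ of the class $x_i^n$ with $\|\hat x_i\|\le\Lambda(B+1)$. They use $0$ if there is not exactly one. They estimate $\beta_i$ by the real number $\hat x_i/\Lambda$, and $\theta^*$ by the corresponding linear combination.

---

### A. Convergence Analysis

**Theorem 2.** *For $0<\delta\le1/3$, one can choose Λ and $n=O(\log(1/\delta))$ so that PDL has error at most δ with probability at least $1-\delta$ whenever all $|b_i|\le1$. Each agent sends $O(1)$ bits per round.*

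*Proof.* Let $x=M^{-1}\xi\in\mathcal O^m$, so that $x_i=\xi_i-\sum_{j\ne i}M_{ij}x_j$. By (4) and induction in the order of speaking, (6) is well defined and

$$x_i^k\equiv x_i\pmod{\mathfrak p^k}.\tag{7}$$

Given $x_i^{k-1}$, there are $\#(\mathcal O/\mathfrak p)$ possible classes $x_i^k$. So one digit suffices to announce it.

Since $x-\iota(\Lambda\beta)=M^{-1}(\xi-\iota(\Lambda y))$, (5) gives $\mathbb E\|x-\iota(\Lambda\beta)\|\le C_1$ for a constant $C_1$. With probability at least $1-\delta$, this norm is at most $C_1/\delta$. Take $\Lambda=C_2\delta^{-2}$ with $C_2\ge\max(1,C_1)$. On that event,

$$\|x_i\|\le\Lambda(B+1),\qquad |x_i/\Lambda-\beta_i|\le C_1\delta/C_2 .$$

By the product formula, a nonzero $z\in\mathfrak p^n$ satisfies $\#(\mathcal O/\mathfrak p)^n\le\max(1,\|z\|)^C$. Thus some $n=O(\log\Lambda)$ makes the element in Step 3 unique, and then $\hat x_i=x_i$. Since $\theta^*$ is a fixed linear function of β, a sufficiently large $C_2$ gives the claim. ∎

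### B. Privacy Analysis

**Theorem 3.** *The privacy loss of PDL is at most a constant that depends only on $A_1,\dots,A_m$.*

*Proof.* By (7), the transcript is a fixed function of $x$. Consider equivalent instances $(M,y)$ and $(M',y')$, so that $y=M\beta$ and $y'=M'\beta$. Because $M$ permutes $\mathcal O^m$, the law of $x$ under the first instance is

$$p(x)=\frac{\exp\big(-\|M(x-\iota(\Lambda\beta))\|\big)}{\prod_iZ(\Lambda y_i)},\qquad x\in\mathcal O^m .$$

The law $p'$ under the second instance has the same form and the same support. By (5),

$$D(p\|p')\le\mathbb E\,\|M'M^{-1}(\xi-\iota(\Lambda y))\|+2m\log C .$$

The right side is bounded independently of β, Λ and $n$, since there are finitely many pairs $M,M'$. Data processing completes the proof. ∎

Theorems 2 and 3 prove sufficiency in Theorem 1.

**Remark 1.** The same bound holds against honest-but-curious agents who collude with the eavesdropper, for equivalent instances that agree on those agents' inputs. Such an agent sees in addition only $\xi_j=(Mx)_j$, which is the same function of $x$ in both instances.

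**Remark 2.** Let $f_i(\theta)=\frac12\theta^TH_i\theta-b_i^T\theta$ on $\mathbb R^d$. Suppose each $H_i$ ranges over finitely many positive definite integer matrices, all congruent to a reference choice $H_i^0$ modulo a prime $p$. Suppose also that $H^0=\sum H_i^0$ is invertible modulo $p$. Then (3) holds with

$$r_i=(H_i-H_i^0)(H^0+H_i-H_i^0)^{-1}\equiv0\pmod p,\qquad y_i=(I-r_i)b_i .$$

The resulting $md\times md$ matrix satisfies (4). Theorems 2 and 3 hold with the same proofs, with each agent handling $d$ rows.

## IV. Necessity of the Arithmetic Conditions

Suppose that, for every δ, some δ-accurate protocol has loss at most $L_0$. Constants in this section may depend on $L_0$ and the $A_i$, but not on δ or the protocol. If (C1) fails, number the agents so that $rr'$ is transcendental for some $r\in R_1$ and $r'\in R_2$.

We first find a stretch of a protocol that reveals much about β at almost no cost in privacy. We then show that no such stretch exists if (C1) or (C2) fails.

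### A. A Stretch with Almost No Privacy Loss

Let $P_\beta$ be the transcript law when every agent $j$ has input $(0,\beta_j)$. For $r\in R_i$, let $P_\beta^{i,r}$ be the law when agent $i$ instead has input $(r,\beta_i+r\sigma_i)$. These two instances are equivalent by (3).

Let $\mathbb P$ and $\mathbb P^{i,r}$ be the corresponding joint laws of $(\beta,T)$, where in each case $y$ is standard Gaussian. The chain rule gives

$$J(\mathbb P,\mathbb P^{i,r})\le2L_0+(m-1)r^2.\tag{8}$$

Probabilities refer to $\mathbb P$ unless stated otherwise. We will use the standard inequality

$$P(B)\log\frac1{Q(B)}\le D(P\|Q)+1.\tag{9}$$

We first slow the protocol down. Suppose the next bit equals 1 with conditional probability $p\in(0,1)$, given the past bits. The speaker draws $U$ uniformly from $(0,p)$ if its bit is 1, and from $(p,1)$ otherwise. It sends binary digits of $U$ until they show on which side of $p$ it lies.

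The new protocol terminates almost surely on every input. Its transcript determines the old one and is generated from the old one independently of the inputs, so divergences between transcripts are unchanged. Under $\mathbb P$, every bit now has conditional probability $1/2$ or $1$.

By (2), the posterior density of β at a node of positive probability is a product $\mu(\beta)=\prod_i\mu_i(\beta_i)$. One bit multiplies each $\mu_i$ pointwise by at most 2. Under $\mathbb P^{i,r}$, the posterior is $\nu_{i,r}(\beta_i+r\sigma_i)\prod_{j\ne i}\mu_j(\beta_j)$ for some density $\nu_{i,r}$. Call the node *$K$-regular* if

$$\mathbb E_\mu\,J\big(\mu_i,\ \nu_{i,r}(\cdot+r\sigma_i)\big)\le K\qquad\text{for all } i \text{ and all } r\in R_i.\tag{10}$$

The left side is the $J$-divergence between the two posteriors. At any stopping time, (8) and the chain rule bound the mean of one of its two terms under $\mathbb P$, and the mean of the other under $\mathbb P^{i,r}$. By Markov's inequality and (9), the stopped node is therefore $K$-regular with probability tending to 1 as $K\to\infty$, uniformly over protocols and stopping times.

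Put $q=\frac16\mathbb P(\max_i|\beta_i|\le1)$. Fix $K\ge2$ so that every stopped node is $K$-regular with probability at least $1-q/4$.

For $\ell\ge0$, say that a node has *level ℓ* if it is the first on its path with $\mu_1\{x:\mu_1(x)\ge2^\ell\}\ge q$. The root is not such a node. Comparison with the parent node gives

$$\mu_1\{\mu_1\ge2^\ell\}\ge q,\qquad \mu_1\{\mu_1\ge2^{\ell+1}\}\le2q\le\tfrac12 .\tag{11}$$

Let $T_\ell$ be the transcript stopped at level ℓ, or the whole transcript if that level is not reached.

Given $T_\ell=t$ and $h\ge1$, continue the protocol from $t$ until $T'=T_{\ell+h}$. Let $Q_\beta$ and $Q^{i,r}_\beta$ be the laws of this continuation on the two instances above. Put

$$\Delta(\beta)=\sum_{i}\sum_{r\in R_i}\|Q_\beta-Q_\beta^{i,r}\| .$$

Let $\mathcal G$ be the event that $T'$ has level $\ell+h$ and is $K$-regular.

**Lemma 2.** *For every $h\ge1$ and $\varepsilon>0$, some protocol has a $K$-regular node $t$, of some level ℓ, such that*

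$$\mathbb P(\mathcal G\mid t)\ge q,\qquad \mathbb E[\Delta(\beta)\mid t]\le\varepsilon .$$

*Proof.* Let $\hat\theta$ be the estimate of agent 2. With probability at least $4q$, $\beta_1$ is within $s\delta$ of $s\hat\theta-\sigma_1$. Given $T$, the latter quantity is independent of $\beta_1$. So, with probability at least $2q$, the final $\mu_1$ gives mass at least $2q$ to some interval of length $2s\delta$. On this event every level up to $\bar\ell=\lfloor\log_2(q/(2s\delta))\rfloor$ is reached.

Apply the chain rule to $D(P_\beta\|P_\beta^{i,r})\le L_0$ along $T_0,T_h,T_{2h},\dots$. Average over β and sum over $(i,r)$. By Pinsker's inequality, some $\ell\le\bar\ell-h$ has $\mathbb E\Delta\le C\lfloor\bar\ell/h\rfloor^{-1/2}$. For small δ this is at most $q\varepsilon/2$.

Hence, with probability at least $2q-q/4-q/4-q/2=q$, the event $\mathcal G$ holds, $T_\ell$ is $K$-regular, and $\mathbb E[\Delta\mid T_\ell]\le\varepsilon$. Averaging over $T_\ell$ gives the node. ∎

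### B. Shifts of the Posterior

Call two probability measures *$k$-linked* if they are joined by a chain of at most $k$ steps, each of $J$-divergence at most $k$. Iterating (9) gives a nondecreasing function $\varphi_k$ with $\varphi_k(0+)=0$ such that

$$Q(B)\le\varphi_k(P(B))\qquad\text{whenever $P$ and $Q$ are $k$-linked.}\tag{12}$$

At a given node, let $S_i(k)$ be the set of $u\in\mathbb R$ for which $\mu_i$ and $\mu_i(\cdot-u)$ are $k$-linked. This set is symmetric, and $S_i(k)+S_i(k')\subset S_i(k+k')$. If $u_i\in S_i(k)$ for all $i$, then μ is $mk$-linked to its translate by $(u_1,\dots,u_m)$.

**Lemma 3.** *Consider a $K$-regular node of level ℓ. Put $V=2^{-\ell}$ and let $\beta\sim\mu$. The following statements hold with constants that do not depend on the node or on ℓ.*

*(a) For each $\eta>0$ there is λ such that, for each $i$, $\lambda^{-1}\le V\mu_i(\beta_i)\le\lambda$ with probability at least $1-\eta$.*

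*(b) For each $k$ there is $k'$ such that $rS_j(k)\subset S_i(k')$ whenever $i\ne j$ and $r\in R_i$.*

*(c) There are a constant $k$, a compact set $E$ and an $E$-valued random variable $u$ with density at most $k/V$, such that $rE\subset S_i(k)$ for all $i\ne2$ and $r\in R_i$.*

*(d) The outer measure of $S_1(k)$ is at most $C(k)V$.*

*Proof.* (a) Fix $i\ne j$ and $r\in R_i$, and write $\nu=\nu_{i,r}(\beta_i+r\sigma_i)$. Let $\lambda>1$. By (10), the positive part of $\log(\mu_i(\beta_i)/\nu)$ has mean at most $K+1$. So $\mu_i(\beta_i)>\lambda\nu$ with probability at most $(K+1)/\log\lambda$. Integrating over $\beta_j$ first shows that $\nu>\lambda\mu_j(\beta_j)$ with probability at most $1/(\lambda|r|)$. Thus

$$\Pr\big(\mu_i(\beta_i)>\lambda^2\mu_j(\beta_j)\big)\le\eta(\lambda)\qquad(i\ne j),$$

where $\eta(\lambda)\to0$ as $\lambda\to\infty$. For $j\ne1$, independence and (11) give

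$$\Pr\big(\mu_j(\beta_j)<2^\ell\lambda^{-2}\big)\le\eta(\lambda)/q,\qquad \Pr\big(\mu_j(\beta_j)>2^{\ell+1}\lambda^2\big)\le2\eta(\lambda).$$

Comparing agent 1 with agent 2 gives the remaining case.

(b) For $0<\eta<1$, let

$$G_{i,r}=\{\sigma:\ J(\mu_i,\nu_{i,r}(\cdot+r\sigma))\le K/\eta\}.$$

By (10), $\Pr(\sigma_i\notin G_{i,r})\le\eta$. If $\sigma,\sigma'\in G_{i,r}$, then both $\mu_i(\cdot-r\sigma)$ and $\mu_i(\cdot-r\sigma')$ have divergence at most $K/\eta$ from $\nu_{i,r}$. Hence

$$r(G_{i,r}-G_{i,r})\subset S_i(K/\eta).\tag{13}$$

If $u\in S_j(k)$, then $\Pr(\sigma_i+u\notin G_{i,r})\le\varphi_k(\eta)$. Choose η with $\eta+\varphi_k(\eta)<1$. Then $u\in G_{i,r}-G_{i,r}$, and (13) applies.

(c) Obtain $\beta'$ from β by independently resampling coordinate 2. Consider the event that $V\mu_2(\beta_2)\le\lambda$ and that $\sigma_i(\beta),\sigma_i(\beta')\in G_{i,r}$ for all $i\ne2$ and $r\in R_i$. For suitable η and λ, it contains a compact event of probability at least $1/2$. Condition on that compact event, let $u=\beta_2-\beta_2'$, and let $E$ be the range of $u$. The density of $u$ is at most $2\lambda/V$, and (13) gives the inclusions.

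(d) Let $X=\{x:V\mu_1(x)\ge1/\lambda\}$, so that $|X|\le\lambda V$. By (a) and (12), we can choose λ so that $\Pr(\beta_1+u\in X)\ge1/2$ for all $u\in S_1(k)$. The integral of this probability over $u\in\mathbb R$ is $|X|$. So the outer measure is at most $2\lambda V$. ∎

### C. Proof of Necessity

We need one lemma for each way in which the criterion can fail. Both are proved in Appendix B.

**Lemma 4.** *Let $Q_w$ be the transcript laws of a protocol. For each $i$, let $X_i$ be a connected graph on at most $n$ inputs of agent $i$. Suppose every edge $\{x,x'\}$ of $X_i$ admits $z\in\prod_{j\ne i}X_j$ with $\|Q_{x,z}-Q_{x',z}\|\le\varepsilon$. Then $\|Q_w-Q_{w'}\|\le C(m,n)\sqrt\varepsilon$ for all $w,w'\in\prod_iX_i$.*

**Lemma 5.** *Let $\kappa\in\mathbb R$ be transcendental and let $C_0\ge1$. There is $n$ with the following property. If $E\subset\mathbb R$ is compact, $|E|\ge1/C_0$, $|E+E|\le C_0$ and $|E+\kappa E|\le C_0$, then every point of $[-1,1]$ is a sum of $n$ elements of $E-E$.*

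From now on, condition on the node $t$ of Lemma 2. The symbols $\mu_i$, $S_i$ and $V$ refer to $t$, and primed symbols refer to $T'$. Let $g(x)$ and $g^r(y)$ be the factors of agent 1 in (2) for the continuation from $t$ to $T'$, on inputs $(0,x)$ and $(r,y)$. Divide both by $\int g\mu_1$, so that $\mu_1'=g\mu_1$.

**Proposition 1.** *Suppose (C1) or (C2) fails. Then there are a constant $k$, independent of $h$ and ε, and a random variable $v\in S_1(k)$, independent of $(\beta,T')$ and with density at most $k/V$, such that*

$$\Pr\big(\mathcal G\ \text{ and }\ g(\beta_1+v)<g(\beta_1)/4\big)\to0$$

*as $\varepsilon\to0$ with $h$ fixed.*

*Proof.* **Case I: (C2) fails.** Write 1 as an integer combination of products, each of between 1 and $n$ elements of Γ. A *word* is a product $r^{(1)}\cdots r^{(l)}$ such that

- $1\le l\le2n+1$ and $r^{(a)}\in R_{i_a}$ for each $a$;
- consecutive indices $i_a$ are distinct, and $i_l\ne2$.

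Let $W_i$ be the set of values of words with $i_1=i$.

We claim that each element of $W_i$ is a sum of terms $\pm r\gamma$ with $r\in R_i$, $\gamma\in W_j$ and $j\ne i$. A word of length at least two is itself such a term. A word of length one is first multiplied by the expression for 1. In each resulting product, append the pairs from Γ one at a time. If a pair involves agent 2, put that agent's factor first. Otherwise put first a factor whose index differs from the current last index. The last index is never 2, so each product becomes a word of length at least three that starts with $i$. This proves the claim.

Fix one such sum for each element of $W_i$. Let $\Omega_i$ consist of $0$ and all the partial sums, so that $W_i\subset\Omega_i$. Put $\Omega=\prod_i\Omega_i$.

Fix $\beta\in\mathbb R^m$ and $u\in\mathbb R$. Two consecutive partial sums have the form ω and $\omega+r\gamma$, in some order, with $\gamma\in W_j$. At the two points

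$$\beta+u(\omega e_i+\gamma e_j)\qquad\text{and}\qquad\beta+u(\omega+r\gamma)e_i$$

of $\beta+u\Omega$, the equivalent input of agent $i$ with parameter $r$ is the same, namely

$$\big(r,\ \beta_i+r\sigma_i+u(\omega+r\gamma)\big).$$

Join this input by edges to $(0,\beta_i+u\omega)$ and to $(0,\beta_i+u(\omega+r\gamma))$. The resulting graph $X_i$ is connected, has bounded size, and contains $(0,\beta_i+u\omega)$ for every $\omega\in\Omega_i$. Lemma 4 gives, for $r\in R_1\subset W_1$,

$$\|Q_\beta-Q_{\beta+rue_1}\|\le C\max_{\omega\in\Omega}\Delta(\beta+u\omega)^{1/2}.\tag{14}$$

Now take $u$ from Lemma 3(c), independently of $(\beta,T')$, and put $v=ru$. By Lemma 3(b,c) and additivity, there is a constant $k'$ with $u\Omega_i\subset S_i(k')$ for all $i$. The function Δ is bounded and $\mathbb E\Delta(\beta)\le\varepsilon$. So (12) shows that the mean of the right side of (14) tends to zero with ε.

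Finally,

$$\frac{Q_{\beta+ve_1}(T')}{Q_\beta(T')}=\frac{g(\beta_1+v)}{g(\beta_1)}.$$

Given β and $v$, this ratio is below $1/2$ with probability at most $2\|Q_\beta-Q_{\beta+ve_1}\|$. This settles Case I.

**Case II: $\kappa=rr'$ is transcendental**, with $r\in R_1$ and $r'\in R_2$. At any $K$-regular node of level ℓ, take $E$ from Lemma 3(c) and put $E_1=rE$. Then $|E_1|\ge V/C$. By Lemma 3(b), both $E_1+E_1$ and $E_1+\kappa E_1$ lie in $S_1(k')$ for a constant $k'$. By Lemma 3(d), both have measure at most $CV$. Applying Lemma 5 to $E_1/V$ gives a constant $k$ with

$$[-V,V]\subset S_1(k).\tag{15}$$

Let $v$ be uniform on $[-V,V]$. On $\mathcal G$, (15) also holds at $T'$, with $2^{-h}V$ in place of $V$. By additivity and Lemma 3(b), there is $k_h$, depending only on $h$, with $v\in S_1'(k_h)$ and $v/r\in S_2'(k_h)$. Put

$$\tilde\beta=\beta+ve_1-(v/r)e_2 .$$

Given $v$ and $T'$, on $\mathcal G$ the law of $\tilde\beta$ is $2k_h$-linked to $\mu'$.

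Let $\mathcal B$ be the set of β for which $g(\beta_1)=0$ or

$$\frac{g^r(\beta_1+r\sigma_1)}{g(\beta_1)}\notin[\tfrac12,2].$$

Almost surely this ratio equals $Q_\beta^{1,r}(T')/Q_\beta(T')$, so $\mathbb E\,\mu'(\mathcal B)\le3\varepsilon$. By (12), the probability that $\mathcal G$ holds and that β or $\tilde\beta$ lies in $\mathcal B$ tends to zero with ε. The points β and $\tilde\beta$ have the same value of $\beta_1+r\sigma_1$. If neither lies in $\mathcal B$, it follows that $g(\beta_1+v)\ge g(\beta_1)/4$. ∎

*Proof of necessity in Theorem 1.* Suppose (C1) or (C2) fails, and take $v$ from Proposition 1. By Lemma 3(a) and (12), there is λ, independent of $h$ and ε, such that each of the following events has probability at most $q/8$:

$$\{V\mu_1(\beta_1)>\lambda\},\qquad \{V\mu_1(\beta_1+v)<1/\lambda\},\qquad \mathcal G\cap\{V\mu_1'(\beta_1)<2^h/\lambda\} .$$

Given $h$, choose ε so that the event in Proposition 1 also has probability at most $q/8$. With probability at least $q/2$, $\mathcal G$ holds and none of these four events occurs. In that case $g(\beta_1)\ge2^h/\lambda^2$, and

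$$\mu_1'(\beta_1+v)=g(\beta_1+v)\,\mu_1(\beta_1+v)\ge\frac{2^h}{4\lambda^3V}.$$

On the other hand, integrating over $v$ gives $\mathbb E\,\mu_1'(\beta_1+v)\le k/V$. Therefore $q2^h\le8\lambda^3k$ for every $h$, which is impossible. ∎

## V. Examples

Suppose every agent wishes to hide whether its curvature has been multiplied by a given factor.

**Corollary 1.** *Let $A_i=\{1,c\}$ for all $i$, where $c>0$ and $c\ne1$. Then $\mathcal L$ is bounded if and only if $m/(c-1)$ is algebraic and is not an algebraic integer.*

*Proof.* Take $a_i^0=1$. Then $\Gamma=\{r^2\}$, where $1/r=1+m/(c-1)$. Condition (C2) fails exactly when $1/r^2$ is a root of a monic integer polynomial. This is equivalent to $1/r$ being an algebraic integer. ∎

| Factor $c$ | $m/(c-1)$ | Is the loss bounded as $\delta\to0$? |
|---|---|---|
| $1.01$ | $100m$ | never |
| $2$ | $m$ | never |
| $3$ | $m/2$ | exactly when $m$ is odd |
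| $4$ | $m/3$ | exactly when $3\nmid m$ |
| $\sqrt2$ | $m(\sqrt2+1)$ | never |
| $\sqrt3$ | $m(\sqrt3+1)/2$ | exactly when $m$ is odd |
| $e$ | transcendental | never |

For $m=3$ and $c=3$, PDL runs with $\mathcal O=\mathbb Z[1/105]$ and $\mathfrak p=(2)$. Each agent sends one bit per round.

For arbitrary finite sets of rational curvatures, Fact A1 reduces the criterion to a simple test. The loss is bounded exactly when the numerators of the elements of Γ, in lowest terms, have a common prime factor.

## VI. Conclusions

We have determined when the scale of quadratic objectives can be protected over public links at a cost that does not grow with the accuracy. For each number of agents, the protectable factors form a countable dense set. For these factors, the high-precision work can be done modulo powers of a prime, where it adds no loss beyond that of a single randomized rounding.

The results have three limits. PDL needs the tolerance in advance, and its constant need not be small. The necessity result says that the Kullback–Leibler loss diverges, and hence so do the pure differential privacy budget and the Rényi budgets of order above one. It does not assert that the eavesdropper's error probability tends to zero. Finally, for matrix curvatures we have proved only a sufficient condition.

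## Appendix A

**Fact A1** (Chevalley; see [17]). If $I$ is a proper ideal of a subring $R$ of a field, then some valuation ring of the field contains $R$ and has $I$ inside its maximal ideal. For a number field and $I\ne0$, this valuation ring is that of a finite place.

**Fact A2** ([18]). If Σ is a finite set of places of a number field containing the infinite places, then the Σ-integers are discrete and cocompact in $\prod_{v\in\Sigma}\mathbb F_v$.

**Fact A3** (Freiman; see [19, Ch. 5]). Let $A\subset\mathbb Z$ be finite and nonempty, with $\#(A+A)\le C_0\#A$. Then $A$ lies in a translate of $\{\sum_{j\le d}n_jz_j:|n_j|\le N_j\}$, where $d$ and $\prod_j(2N_j+1)/\#A$ are bounded in terms of $C_0$.

**Fact A4** (Ruzsa's covering argument; see [19, Ch. 2]). If $X,E\subset\mathbb R$ are compact and $|E|>0$, then $X$ is covered by at most $|X+E|/|E|$ translates of $E-E$.

**Fact A5** ([19, Ch. 3]). Let $B$ be a symmetric convex body in a $d$-dimensional space with a lattice of covolume one. The dilate $3B$ contains at most $C(d)$ times as many lattice points as $B$. If the lattice points of $B$ span the space, their number is within a factor $C(d)$ of the volume of $B$.

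**Fact A6** (Konyagin and Łaba [15]). For transcendental κ, the minimum of $\#(A+\kappa A)/N$ over $N$-element sets $A\subset\mathbb R$ tends to infinity with $N$.

**Fact A7** (Raikov [20]). For nonempty compact subsets of a circle of total measure one, $|X+Y|\ge\min(1,|X|+|Y|)$.

## Appendix B

**Proof of Lemma 4.** By truncating and passing to the limit, we may assume that the tree is finite. Call a node $t$ *unbalanced* if $\max_wQ_w(t)>2\min_wQ_w(t)$, where $w$ ranges over $\prod X_i$. Cut every path at its first unbalanced node, and let $\bar Q_w$ be the resulting laws.

The Hellinger distance, defined by $d_H^2(P,Q)=1-\sum\sqrt{PQ}$, is a metric with $d_H^2\le\|P-Q\|\le\sqrt2\,d_H$. Let $i(t)$ be the speaker at $t$, and let $\pi_t(x)$ be the law of its bit on input $x$. Telescoping over the internal nodes of the cut tree gives

$$d_H^2(\bar Q_w,\bar Q_{w'})=\sum_t\sqrt{Q_w(t)Q_{w'}(t)}\ d_H^2\big(\pi_t(w_{i(t)}),\pi_t(w'_{i(t)})\big).\tag{16}$$

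For an edge $\{x,x'\}$ of $X_i$, the hypothesis, data processing and (16) give

$$\sum_{t:\,i(t)=i}\ \min_wQ_w(t)\ d_H^2\big(\pi_t(x),\pi_t(x')\big)\le\varepsilon .$$

Any two inputs in $X_i$ are joined by a path with fewer than $n$ edges. At internal nodes, the weight in (16) is at most $2\min_wQ_w(t)$. The triangle and Cauchy–Schwarz inequalities therefore give $d_H^2(\bar Q_w,\bar Q_{w'})\le2mn^2\varepsilon$ for all $w,w'$.

At an unbalanced node,

$$\max_wQ_w(t)\le2\sum_{w,w'}|Q_w(t)-Q_{w'}(t)|.$$

So the cut nodes have total probability at most $C(m,n)\sqrt\varepsilon$ under every $w$. Restoring their subtrees increases the total variation distance by at most this amount. ∎

**Proof of Lemma 5.** Implied constants depend only on κ and $C_0$. Steps I–III show that $E$ is covered by a bounded number of unit intervals. Suppose instead that this number tends to infinity along a sequence of sets $E$. Limits below are taken along that sequence.

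*Step I: Passing to a progression.* By compactness, there is $\tau\in(0,1)$ such that the $2\tau$-neighborhood of $E+E$ has measure at most $2C_0$. The set $A=\{\lfloor x/\tau\rfloor:x\in E\}$ satisfies $\tau\#A\ge1/C_0$ and $\tau\#(A+A)\le2C_0$.

By Fact A3, there are $d=O(1)$, a symmetric box $B\subset\mathbb R^d$ and a linear form φ such that $E$ lies in a translate of

$$U=\Phi+[-\tau,\tau],\qquad\text{where }\ \Phi=\phi(\mathbb Z^d\cap B),\quad \tau\,\#(\mathbb Z^d\cap B)=O(1).$$

In particular, $|\Phi+E|=O(1)$. By Fact A4, both Φ and $\kappa E$ are covered by $O(1)$ translates of $E-E$. Any fixed sumset $U+\dots+U$ is covered by $O(1)$ translates of $U$. Consequently,

$$\Phi+\kappa\Phi\ \text{ is covered by $O(1)$ translates of }U.\tag{17}$$

Put $B_\rho=\{x\in B:|\phi(x)|\le\rho\}$ and $n(\rho)=\#(\mathbb Z^d\cap B_\rho)$. Fact A5 gives $n(2\rho)=O(n(\rho))$. For $\rho\le R\le\infty$ we also have the following two estimates.

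(i) The part of Φ in any interval of length $R$ is covered by $O(n(R)/n(\rho))$ intervals of length ρ. To see this, take a maximal $3\rho$-separated subset, with preimages $z_1,z_2,\dots$ in $\mathbb Z^d\cap B$. The sets $z_j-z_1+(\mathbb Z^d\cap B_\rho)$ are disjoint and lie in $3B_R$.

(ii) The set $\Phi\cap[-R,R]$ has a ρ-separated subset of size at least a constant times $n(R)/n(\rho)$. To see this, take a maximal such subset. Every lattice point of $B_R$ differs from the chosen preimage of one of its points by a lattice point of $2B_\rho$.

*Step II: A long range of scales on which $n$ hardly grows.* The span of $\mathbb Z^d\cap B_\rho$ increases with ρ. So $[\tau,1]$ splits into at most $d+1$ intervals, on each of which this span is a fixed subspace $W$. On such an interval, Fact A5 shows that $n(\rho)$ is comparable to the volume of $B_\rho\cap W$, normalized by the lattice $\mathbb Z^d\cap W$.

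Let $w=\max_{B\cap W}|\phi|$. By Brunn's concavity theorem, that volume is comparable to $\min(1,\rho/w)$ times the volume of $B\cap W$. If $w=0$, then $n$ is constant on the interval. Thus $[\tau,1]$ splits into $O(1)$ intervals, on each of which either $n(\rho)$ or $n(\rho)/\rho$ is constant up to a bounded factor. The bound $n(2\rho)=O(n(\rho))$ extends this to their endpoints.

By (i) and our supposition, $n(\infty)/n(1)\to\infty$. Since $n(\infty)=O(1/\tau)$ and $n(\tau)\ge1$, the ratio of $n(1)$ to $n(\tau)/\tau$ tends to zero. Intervals of the second kind cannot account for this. Hence there are scales with

$$\tau\le\rho<\rho'\le1,\qquad\rho'/\rho\to\infty,\qquad n(\rho')=O(n(\rho)).$$

*Step III: Using transcendence.* Fix $N$. Since $n(\infty)/n(\rho')\to\infty$, the doubling bound and (ii) provide $R\ge\rho'$ with $n(R)=O(Nn(\rho'))$, together with $\rho'$-separated points $x_1,\dots,x_N\in\Phi\cap[-R,R]$. By (17) and (i), the numbers $x_i+\kappa x_j$ lie in $O(n(R)/n(\rho))=O(N)$ intervals of length ρ.

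Pass to a subsequence on which the assignment of the pairs $(i,j)$ to these intervals is fixed. Regard each $x_i/\rho$ as a vector in the real vector space of sequences modulo bounded sequences. These $N$ vectors are distinct, because $\rho'/\rho\to\infty$. The vectors $(x_i+\kappa x_j)/\rho$ take only $O(N)$ values.

A linear functional that separates the $N$ vectors produces $A\subset\mathbb R$ with $\#A=N$ and $\#(A+\kappa A)=O(N)$. The implied constant does not depend on $N$, so this contradicts Fact A6.

*Step IV: Filling an interval.* Some closed unit interval $I$ therefore has $|E\cap I|\ge c$, where $c>0$ depends only on κ and $C_0$. The set $X=(E\cap I)-(E\cap I)\subset[-1,1]$ is compact and symmetric, and $|X|\ge c$. Its largest element $x_0$ is at least $c$.

The image of $X$ in $\mathbb R/x_0\mathbb Z$ has normalized measure at least $c/3$. By Fact A7, the sum of $l=\lceil3/c\rceil$ copies of this image has full measure. Being compact, it is the whole circle. So each point of $[-1,1]$ is a sum of $l$ elements of $X$ and of $jx_0$, for an integer $j$ with $|j|\le(l+1)/c$. Since $0,\pm x_0\in X\subset E-E$, the lemma follows. ∎
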